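# A Short Proof that Dual Regularization Selects the Marginal Price in a Single-Market Dispatch Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The clearing price of an energy market is a multiplier of the dispatch problem, and it need not be unique. Luna, Sagastizábal, Filiberti, Gabriel and Solodov proved that a vanishing penalty on the generators' rents selects the smallest such price. We derive their theorem from one elementary inequality. The setting is theirs: fixed bids, one market without network constraints, and a positive demand not exceeding the total offer. The penalty only has to be nonnegative and strictly increasing in a suitable sense. The proof uses no compactness, convexity, optimality conditions or auxiliary lemmas, and it gives an explicit error bound. For penalties that are also convex and nondecreasing, we find the threshold below which the regularized price is exact.

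## 1 Introduction

In a uniform-price energy market, an independent system operator (ISO) accepts the cheapest offers until the demand is met. If the last accepted offer is used in full, a whole interval of prices may clear the market, and a selection rule is needed. One possibility is to minimize the squared prices after the dispatch is fixed [11]. The proposal of Luna, Sagastizábal, Filiberti, Gabriel and Solodov [8] is to penalize the generators' rents in the dual of the dispatch problem. Their main result, [8, Theorem 5], states that the regularized prices and rents converge to the least dual solution as the penalty vanishes, and that the limit price is the bid of the marginal agent. (Numbering and comparisons refer to the 2021 version [8]. We have not consulted the journal version [9].)

The proof in [8] starts from a description of all the optimal multipliers and a three-part lemma on the regularized problem. It then bounds the regularized solutions, extracts accumulation points, proves them optimal, proves them minimal by a case analysis, and concludes that they coincide.

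A second route goes through exact regularization, initiated in [10] for linear programs and extended in [5] to convex programs; see [6] and [4] for recent studies of the threshold. That theory uses a Lagrange multiplier of an auxiliary problem to show that, for small parameters, the regularized solutions minimize the penalty over the original solution set. To obtain [8, Theorem 5] in this way, one must still find the least dual solution and show that the penalty singles out its price.

Our proof performs only these last two steps, in a quantitative form that makes the rest unnecessary. We write down the limit at the outset and compare it with an arbitrary feasible point. Lowering the price reduces the dual objective at a definite linear rate. Raising the price cannot improve the dual objective, and it strictly increases the penalty. The theorem follows from these two facts.

The ingredients are classical. The marginal agent is the critical item of the continuous knapsack problem [2], and its bid is a weighted quantile, which optimizes a piecewise linear function as in [7]. Linear growth away from the solution set is the weak sharpness of linear programs [10], [1], which we verify by hand in the price variable. Comparing a regularized solution with an unregularized one is standard, and is also done in [8]. Our contribution is the direct argument, with its weaker hypotheses and explicit constants.

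Section 2 describes the model, and Section 3 proves the main theorem. The remaining two sections are complements, not needed for that proof. Section 4 computes the exactness threshold for convex nondecreasing penalties. Section 5 treats the companion result [8, Theorem 15] for general linear programs with a solvable dual. We close with some remarks on the scope of the results.

## 2 The market setting

Inequalities between vectors are componentwise, and $[s]^+:=\max(s,0)$.

### 2.1 The ISO problem and its marginal price

Agent $j\in\{1,\dots,N\}$ offers a quantity $g_j\ge 0$ at a price $p_j\in\mathbb R$. The bids are fixed throughout, and the demand satisfies $0<d\le\sum_j g_j$. The ISO chooses the dispatch $l$ by solving

$$
\min_l\ p^\top l\quad\text{s.t.}\quad 0\le l\le g,\qquad \sum_{j=1}^N l_j=d. \tag{1}
$$

The dual problem, in the price $\pi$ and the vector of rents $\lambda$, is

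$$
\begin{cases}
\max\limits_{\pi,\lambda} & F(\pi,\lambda):=\pi d-g^\top\lambda\\
\text{s.t.} & \lambda_j\ge \pi-p_j,\quad \lambda_j\ge 0,\quad j=1,\dots,N.
\end{cases} \tag{2}
$$

The smallest rent vector feasible at price $\pi$ is denoted by $\lambda^\pi$, so that $\lambda_j^\pi=[\pi-p_j]^+$.

Order the bids as $p_{j_1}\le\dots\le p_{j_N}$. The *marginal agent* $j_{\mathtt{mg}}$ is defined by $\sum_{k<\mathtt{mg}}g_{j_k}<d\le\sum_{k\le\mathtt{mg}}g_{j_k}$. We set

$$
\bar\pi:=p_{j_{\mathtt{mg}}},\qquad \bar\lambda:=\lambda^{\bar\pi},\qquad \delta:=d-\sum_{j:\,p_j<\bar\pi}g_j .
$$

Thus $\delta$ is the demand left for the agents bidding $\bar\pi$. Every agent bidding less than $\bar\pi$ precedes the marginal one, and every agent up to the marginal one bids at most $\bar\pi$. Hence

$$
0<\delta\le\sum_{j:\,p_j=\bar\pi}g_j. \tag{3}
$$

Tied bids and zero quantities are allowed.

### 2.2 The regularized problem

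For a parameter $\beta>0$ and a penalty $h$, the regularization introduced in [8] is

$$
\begin{cases}
\max\limits_{\pi,\lambda} & F(\pi,\lambda)-\beta h(\lambda)\\
\text{s.t.} & \lambda_j\ge \pi-p_j,\quad \lambda_j\ge 0,\quad j=1,\dots,N.
\end{cases} \tag{4}
$$

**Assumption 1 (Strictly increasing penalty)** *The function $h:\mathbb R^N\to\mathbb R$ is nonnegative. Moreover, $h(x)<h(y)$ whenever $0\le x\le y$, $y\neq0$, and $x_j<y_j$ for every $j$ with $y_j>0$.* □

This is part of [8, Assumption 3]. The restriction $y\ne0$ is tacit there, since otherwise the condition would fail at $x=y=0$. In [8] the penalty is also required to be convex, nondecreasing on $\mathbb R^N_+$, zero at the origin, and to have bounded sublevel sets. Section 3 uses none of these further properties.

## 3 A direct proof of price selection

**Theorem 2 (Selection of the marginal price)** *In the setting of Section 2, suppose that $h$ satisfies Assumption 1. The following hold.*

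*(i) The pair $(\bar\pi,\bar\lambda)$ solves (2), and every solution $(\pi^0,\lambda^0)$ to (2) satisfies $\bar\pi\le\pi^0$ and $\bar\lambda\le\lambda^0$.*

*(ii) If $\beta>0$ and $(\pi(\beta),\lambda(\beta))$ solves (4), then*

$$
0\le\bar\pi-\pi(\beta)\le\frac{\beta\,h(\bar\lambda)}{\delta}. \tag{5}
$$

*Consequently, for any choice of such solutions, $(\pi(\beta),\lambda^{\pi(\beta)})\to(\bar\pi,\bar\lambda)$ as $\beta\to0$.*

**Proof.** Let $(\pi,\lambda)$ be feasible and put $t:=\pi-\bar\pi$. We have $\bar\lambda_j=\bar\pi-p_j$ if $p_j\le\bar\pi$, and $\bar\lambda_j=0$ if $p_j\ge\bar\pi$. The constraints therefore give

$$
\lambda_j-\bar\lambda_j\ \ge\
\begin{cases}
t & \text{if } p_j<\bar\pi,\\
[t]^+ & \text{if } p_j=\bar\pi,\\
0 & \text{if } p_j>\bar\pi.
\end{cases} \tag{6}
$$

The first group of agents offers $d-\delta$ in total, and the second offers at least $\delta$, by (3). Multiplying (6) by $g_j\ge0$ and summing, we obtain

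$$
F(\bar\pi,\bar\lambda)-F(\pi,\lambda)=g^\top(\lambda-\bar\lambda)-td\ \ge\ (d-\delta)t+\delta[t]^+-td\ =\ \delta[-t]^+. \tag{7}
$$

For item (i), the right-hand side of (7) is nonnegative, so the feasible pair $(\bar\pi,\bar\lambda)$ solves (2). At any solution the left-hand side is zero. This forces $t\ge0$, and then $\lambda\ge\bar\lambda$ by (6).

For item (ii), let $(\pi,\lambda)$ solve (4). Its objective value is at least that of $(\bar\pi,\bar\lambda)$, so (7) yields

$$
\delta[-t]^+\le\beta\big(h(\bar\lambda)-h(\lambda)\big). \tag{8}
$$

Suppose $t>0$. By (6), $\lambda_j>\bar\lambda_j$ whenever $p_j\le\bar\pi$, which includes $j=j_{\mathtt{mg}}$, while $\bar\lambda_j=0\le\lambda_j$ for all other $j$. Assumption 1 then gives $h(\bar\lambda)<h(\lambda)$, contradicting (8). Hence $t\le0$, and (5) follows from (8) and $h(\lambda)\ge0$. Convergence follows from (5) and the continuity of $\pi\mapsto\lambda^\pi$. ■

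**Remark 3 (The statement in [8])** Theorem 2 contains all four items of [8, Theorem 5], where $\lambda^{\pi(\beta)}$ is written $\lambda^\pi(\beta)$. Their item (i), convergence, is our item (ii). Their items (ii) and (iii), optimality and minimality of the limit, are our item (i). Their item (iv), that the limit price is $p_{j_{\mathtt{mg}}}$, is the definition of $\bar\pi$. In addition, (5) gives a rate, and shows that the regularized price never exceeds the marginal bid, whatever the value of $\beta>0$. □

## 4 When the regularized price is exact

For convex penalties, the theory in [10], [5] shows that the limit price is reached at a positive value of $\beta$. In the present model the threshold has a closed form.

Suppose that $h$ is also convex and nondecreasing on $\mathbb R^N_+$, as in [8]. Each component of $\lambda^\pi$ is a nonnegative, convex and nondecreasing function of $\pi$. Hence $H(\pi):=h(\lambda^\pi)$ is convex and nondecreasing on $\mathbb R$. Let $L\in[0,\infty)$ be its left derivative at $\bar\pi$.

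**Corollary 4 (Exactness threshold)** *Under the assumptions of Theorem 2, let $h$ be convex and nondecreasing on $\mathbb R^N_+$, and let $\beta>0$. The following hold.*

*(i) If $\beta L<\delta$, then $(\bar\pi,\bar\lambda)$ solves (4), and every solution to (4) has price $\bar\pi$.*

*(ii) If $\beta L>\delta$, then no solution to (4) has price $\bar\pi$.*

**Proof.** Replacing a feasible $\lambda$ by $\lambda^\pi$ does not decrease the objective in (4). The optimal prices are therefore the maximizers of the concave function

$$
\phi(\pi):=F(\pi,\lambda^\pi)-\beta H(\pi).
$$

For $\pi\le\bar\pi$ close to $\bar\pi$, we have $F(\pi,\lambda^\pi)=\pi d-\sum_{j:\,p_j<\bar\pi}g_j(\pi-p_j)$, which has slope $\delta$. Thus the left derivative of $\phi$ at $\bar\pi$ is $\delta-\beta L$. If it is negative, $\bar\pi$ is not a maximizer, which proves (ii).

If it is positive, concavity gives $\phi(\pi)<\phi(\bar\pi)$ for all $\pi<\bar\pi$. For $\pi>\bar\pi$ the same inequality holds, because $F(\pi,\lambda^\pi)\le F(\bar\pi,\bar\lambda)$ by (7), and $H(\pi)>H(\bar\pi)$ by (6) and Assumption 1. This proves (i). ■

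**Example 5 (Polyhedral norms)** For $h=\|\cdot\|_1$, the constant $L$ is the number of agents bidding less than $\bar\pi$. For $h=\|\cdot\|_\infty$, we have $H(\pi)=[\pi-\min_jp_j]^+$, so $L\le1$ and the price is exact whenever $\beta<\delta$. In [8], the parameter for this norm is interpreted as an energy reserve held by the ISO. In those terms, any positive reserve smaller than the demand left for the marginal agents selects their bid.

For instance, take $p=g=(1,2,3)$ and $d=3$, so that $\bar\pi=\delta=2$ and $\bar\lambda=(1,0,0)$. The optimal prices in (2) fill the interval $[2,3]$. With the $\ell_\infty$-norm, the slopes of $\phi$ are $3$, $2-\beta$, $-\beta$ and $-3-\beta$, with breakpoints at $1$, $2$ and $3$. The regularized price is $2$ for $\beta<2$ and $1$ for $\beta>2$. At $\beta=2$ the price $1$ is optimal and attains the upper bound in (5). □

## 5 General dispatch models

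To cover network constraints, [8] also considers the lower-level problem $\min\{c^\top y: By=b,\ y\ge0\}$, with the upper-level decisions fixed. Given a matrix $P$ that picks the multipliers to be penalized, the regularized dual is

$$
\max_\mu\ b^\top\mu-\beta h(P\mu)\quad\text{s.t.}\quad B^\top\mu\le c. \tag{9}
$$

The next statement contains [8, Theorem 15], where $h$ is finite and convex, hence continuous. We include it for completeness and claim no novelty for its proof. The first step is the one in [8]. The subsequence argument used there for the penalty values is replaced by the classical monotonicity property of penalty methods [3].

**Theorem 6 (Selection of general multipliers)** *Let $h$ be nonnegative and continuous. Suppose that (9) with $\beta=0$ has a nonempty solution set $M$, with optimal value $v$. Let $\mu(\beta)$ solve (9) for positive values of $\beta$ tending to zero. The following hold.*

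*(i) The values $b^\top\mu(\beta)$ converge to $v$. The values $h(P\mu(\beta))$ converge to a limit that is at most $h(P\mu^*)$ for every $\mu^*\in M$.*

*(ii) Every accumulation point of $\{\mu(\beta)\}$ belongs to $M$ and minimizes $h(P\,\cdot)$ over $M$.*

**Proof.** Put $r(\beta):=h(P\mu(\beta))$. By optimality, every feasible $\mu$ satisfies

$$
b^\top\mu-b^\top\mu(\beta)\le\beta\big(h(P\mu)-r(\beta)\big). \tag{10}
$$

For $\mu=\mu^*\in M$ the left-hand side is nonnegative. Hence $r(\beta)\le h(P\mu^*)$ and $0\le v-b^\top\mu(\beta)\le\beta h(P\mu^*)$.

Next, write (10) with $\mu=\mu(\gamma)$, exchange $\beta$ and $\gamma$, and add the two inequalities. This gives $(\beta-\gamma)(r(\gamma)-r(\beta))\ge0$. Thus $r$ is monotone and bounded, so it converges as $\beta\to0$, proving (i). Item (ii) follows from (i), because the feasible set is closed and $h$ is continuous. ■

## Concluding Remarks

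The price selection theorem of [8] reduces to inequality (7), which follows by summing the dual constraints with the offered quantities as weights. The same inequality identifies the least dual solution and bounds the error of the regularized price.

Like the corresponding theorems in [8], our results concern the ISO problem for fixed bids. The residual demand $\delta$ can become arbitrarily small as the bids vary, so neither the bound (5) nor the threshold in Corollary 4 is uniform in the bids. We make no claim about convergence of the equilibria of the upper-level game.
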